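# How Fast Can the Stepsizes Grow? A Barrier for the Golden Ratio Algorithm With Backward Inertial Step

Claude

*Autonomous unpublished manuscript*

**MSC:** 47J20, 49J40, 65K15

**Keywords:** Variational inequalities; Quasi-monotone; Adaptive stepsizes; Backward inertia; Divergence

**Abstract.** The adaptive Golden Ratio Algorithm with averaging weight $\delta$ and backward inertial factor $\theta$ lets each stepsize exceed the previous one by at most a factor $\rho$. Izuchukwu and Shehu take $\rho=\delta(1+\delta)(1+\theta)$. We ask how large $\rho$ can be on their class of quasi-monotone, locally Lipschitz variational inequalities in Hilbert spaces, when the constant in the local Lipschitz test may be chosen freely. For $\theta=0$ and $\delta\ge\frac12$ the threshold is exactly $2\delta(1+\delta)$. For $\delta\geq\frac12$ and $-\frac12\le\theta<0$ we bracket the threshold and prove that the backward step strictly raises it. No $\delta\in(0,1)$ and $\theta\in(-1,0]$ allow $\rho\ge4$, and the constant $4$ is best possible. The main ingredient is an infinite-dimensional pseudo-monotone problem on which the stepsizes are periodic and the iterates are unbounded.

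## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $\mathcal P:H\to H$ be continuous. We study the variational inequality

$$\text{find } \bar x\in C \text{ such that } \langle \mathcal P\bar x,y-\bar x\rangle\ge0\quad\forall y\in C.\tag{1}$$

The methods of Korpelevich [1], Popov [2] and Tseng [3] rely on a Lipschitz constant or a linesearch. Malitsky's adaptive Golden Ratio Algorithm [4] needs neither, and its stepsizes can increase. Izuchukwu and Shehu [5] added a backward inertial step, $\theta\le 0$:

$$x_k=(1-\delta)y_k+\delta w_{k-1},\qquad w_k=x_k+\theta(x_k-x_{k-1}),\tag{2}$$

$$y_{k+1}=P_C(w_k-\lambda_k\mathcal Py_k).\tag{3}$$

They proved weak convergence for quasi-monotone operators. The factor $\theta$ enters their stepsize rule only through the restriction

$$\lambda_k\le\rho\lambda_{k-1},\qquad \rho=\delta(1+\delta)(1+\theta).$$

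This suggests that stepping backward is paid for by slower growth of the stepsizes. We therefore ask: *how fast can the stepsizes really grow, and does the backward step help or hurt?*

### Related results

For $\theta=0$, the factor $\delta(1+\delta)$ comes from [4] and is retained in [6]. Chang, Li and Yang [7] report that the growth restriction is often what limits the steps in practice. For $\delta=\frac12$ they allow factors below $\frac32$.

The largest factors we know of are due to Soe, Tam and Vetrivel [8]. They treat monotone problems in finite dimensions, with $\theta=0$ and the rule

$$\lambda_k=\min\Big\{\rho\lambda_{k-1},\ c\,\frac{\|y_k-y_{k-1}\|}{\|\mathcal Py_k-\mathcal Py_{k-1}\|}\Big\}.\tag{4}$$

Optimizing the auxiliary parameter in their condition (4.6) allows, for small $c$, every $\rho>1$ below

$$\varrho(\delta)=\begin{cases}\dfrac{1+\delta}{2(1-\delta)},&\frac13<\delta\le\frac12,\\[2mm] 2\delta(1+\delta),&\frac12\le\delta<1.\end{cases}\tag{5}$$

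A growth restriction also appears in the adaptive method of [9]. All these conditions are sufficient ones. The counterexamples in [8,9] concern constant stepsizes, and we know of no earlier proof that the Golden Ratio Algorithm needs a growth restriction at all.

### Our contributions

Let $\rho^*(\delta,\theta)$ be the supremum of the growth factors that guarantee convergence under the hypotheses of [5], for a suitable constant in the Lipschitz test (Definition 3.2).

- Above an explicit growth factor, we construct a pseudo-monotone problem with unbounded iterates, however conservative the Lipschitz test is.
- We deduce that $\rho^*(\delta,0)=\varrho(\delta)$. In particular, the golden ratio weight $\delta=\frac{\sqrt5-1}{2}$ is the one whose threshold is doubling.
- For $\delta\ge\frac12$ and $-\frac12\le\theta<0$ we prove
$$\rho^*(\delta,0)<\rho^*(\delta,\theta)<\rho^*\Big(\frac{\delta-\theta}{1-\theta},0\Big).$$
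So the backward step helps, but by less than the corresponding increase of $\delta$.
- No $\delta\in(0,1)$ and $\theta\in(-1,0]$ allow $\rho\ge4$, while $\rho^*(\delta,\theta)\to4$ as $\delta\to1$.

The counterexample is infinite-dimensional. We do not claim sharpness for monotone operators or in finite dimensions.

### Organization

Section 2 collects definitions and identities. Section 3 proves convergence, divergence and the threshold results. Section 4 evaluates the bounds, and Section 5 concludes.

## 2. Preliminaries

The operator $\mathcal P$ is *quasi-monotone* on a set if $\langle \mathcal Pv,u-v\rangle>0$ implies $\langle \mathcal Pu,u-v\rangle\ge0$ there. It is *pseudo-monotone* if $\langle \mathcal Pv,u-v\rangle\ge0$ already implies this conclusion. It is *strongly pseudo-monotone* if $\langle \mathcal Pv,u-v\rangle\ge0$ implies $\langle \mathcal Pu,u-v\rangle\ge\eta\|u-v\|^2$ for a fixed $\eta>0$.

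We write $S$ for the solution set of (1) and
$$S_D=\{\bar x\in C:\langle \mathcal Py,y-\bar x\rangle\ge0\ \ \forall y\in C\}.$$
Then $S_D\subset S$, with equality when $\mathcal P$ is pseudo-monotone.

**Lemma 2.1** (Opial [15]). *Let $X\subset H$ be nonempty. If $\lim\|y_k-y\|$ exists for each $y\in X$ and all weak cluster points of $\{y_k\}$ lie in $X$, then $\{y_k\}$ converges weakly to a point of $X$.*

Throughout, $\delta\in(0,1)$, $\theta\in(-1,0]$ and

$$\gamma=\frac{1-\delta}{1-\theta},\qquad \hat\delta=1-\gamma=\frac{\delta-\theta}{1-\theta},\qquad\kappa=\gamma\theta^2 .$$

For sequences related by (2), put

$$d_k=w_{k-1}-y_k,\qquad u_k=\frac{x_{k-1}-x_k}{1-\delta},\qquad z_k=\frac{x_k-\theta x_{k-1}}{1-\theta},$$

$$\Delta_k=y_k-y_{k+1},\qquad Q_k=\Big(1-\frac\gamma2\Big)\|d_{k+1}\|^2-\kappa\langle d_{k+1},u_k\rangle .$$

We call $(d_k)$ the *defect* of $(y_k)$.

**Lemma 2.2.** *Relations (2) imply, for every vector $p$,*

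$$u_{k+1}=\theta u_k+d_{k+1},\qquad z_{k+1}=z_k-\gamma d_{k+1},\qquad y_{k+1}=z_k+\kappa u_k-d_{k+1},\tag{6}$$

$$\Delta_k=d_{k+1}-\hat\delta d_k-\kappa(u_k-u_{k-1})=d_{k+1}-\delta d_k+(1-\delta)\theta u_k,\tag{7}$$

$$\frac1{2\gamma}\big(\|z_k-p\|^2-\|z_{k+1}-p\|^2\big)=\langle d_{k+1},y_{k+1}-p\rangle+Q_k.\tag{8}$$

*Proof.* We have $x_{k+1}=w_k-(1-\delta)d_{k+1}$ and $w_k=x_k-\theta(1-\delta)u_k=z_k+\kappa u_k$. These give (6). Subtracting consecutive instances of its last identity, and using $\theta u_{k-1}=u_k-d_k$, gives (7). Expanding $\|z_k-\gamma d_{k+1}-p\|^2$ gives (8). □

We also use sequences $(y_k)_{k\in\mathbb Z}$ of at most polynomial growth as $k\to-\infty$. Relations (2) read
$$x_k=(1-\delta)y_k+\delta(1+\theta)x_{k-1}+\delta|\theta|x_{k-2},$$
and have exactly one solution of such growth. In it, $x_k,w_k,z_k$ are time-invariant convex averages of $y_k,y_{k-1},\dots$ with exponentially decaying weights. We write
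$$w_k=\sum_{i\ge0}a_iy_{k-i}.$$

Conversely, by (6), every bounded $(d_k)$ is the defect of a sequence that is unique up to translation, and $u_k=\sum_{i\ge0}\theta^id_{k-i}$. If the defect is $N$-periodic, then $y_{k+N}-y_k=-\gamma\sum_{i=1}^Nd_i$. When several sequences occur, a superscript identifies the one meant.

## 3. Main results

### 3.1. The algorithm

**Algorithm 1.** Fix $\rho\ge1$ and $c,\lambda_0,\bar\lambda>0$. Choose $y_0,y_1,x_0,w_0\in C$ and set $r_0=\delta$. For $k\ge1$ compute

$$\lambda_k=\min\Big\{\rho\lambda_{k-1},\ \frac{c^2r_{k-1}}{\lambda_{k-1}}\frac{\|y_k-y_{k-1}\|^2}{\|\mathcal Py_k-\mathcal Py_{k-1}\|^2},\ \bar\lambda\Big\},\qquad r_k=\frac{\lambda_k}{\lambda_{k-1}},\tag{9}$$

and then apply (2)–(3). The middle term is $+\infty$ when its denominator vanishes.

Algorithm 3 of [5] is the case $c=\frac1{2\delta}$, $\rho=\delta(1+\delta)(1+\theta)$. The following are the hypotheses of [5, Theorem 3.8].

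**Assumption 3.1.**

- (a) $S_D\neq\emptyset$.
- (b) $\mathcal P$ is Lipschitz on bounded subsets of $C$.
- (c) $\|\mathcal P(\cdot)\|$ is positive and sequentially weakly lower semicontinuous on $C$.
- (d) $\mathcal P$ is quasi-monotone on $H$.

**Definition 3.2.** A factor $\rho\ge1$ is *admissible* for $(\delta,\theta)$ if there is $c>0$ such that $\{y_k\}$ converges weakly to a solution, for every problem satisfying Assumption 3.1 and all initial data. We let $\rho^*(\delta,\theta)$ be the supremum of the admissible factors.

Our bounds use the constants

$$\alpha=1-\frac\gamma2-\frac\kappa{1-\theta}>0,\qquad s=\max\Big\{\gamma,\ \hat\delta+\frac\kappa{1+\theta}\Big\},\qquad \underline\rho=\frac{4s\alpha}{(\gamma+s)^2},$$

$$R(t)=\frac{t^2\big(1-\frac\gamma2-\frac\kappa{t-\theta}\big)}{t-\hat\delta-\frac{\kappa(t-1)}{t-\theta}},\qquad \overline\rho=\min_{t\ge1}\max\{t,R(t)\}.$$

The denominator $D(t)$ of $R(t)$ is positive for $t\ge1$, because $\kappa<\gamma$.

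### 3.2. Weak and strong convergence

We begin with the two projection inequalities used in [4,5]. We then estimate the remainder after summation, in the frequency domain, in the spirit of integral quadratic constraints [11].

**Lemma 3.3.** *Let Assumption 3.1(a),(b) hold, let $\bar x\in S_D$, and suppose that*

$$1\le\rho<(1-cs)\,\underline\rho.\tag{10}$$

*Then $\sum\|d_k\|^2$ and $\sum\lambda_k\langle \mathcal Py_k,y_k-\bar x\rangle$ are finite. Moreover, $\lim\|y_k-\bar x\|$ exists, $\Delta_k\to0$, $x_k-y_k\to0$ and $\inf\lambda_k>0$.*

*Proof.* For $k\ge2$, the projections defining $y_{k+1}$ and $y_k$ give

$$\langle d_{k+1},y_{k+1}-\bar x\rangle\ge\lambda_k\langle \mathcal Py_k,y_k-\bar x\rangle-\lambda_k\langle \mathcal Py_k,\Delta_k\rangle,$$

$$\lambda_k\langle \mathcal Py_{k-1},\Delta_k\rangle\le r_k\langle d_k,\Delta_k\rangle .$$

By (9), $\lambda_k\|\mathcal Py_k-\mathcal Py_{k-1}\|\le c\sqrt{r_kr_{k-1}}\,\|\Delta_{k-1}\|$. Hence

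$$\lambda_k\langle \mathcal Py_k-\mathcal Py_{k-1},\Delta_k\rangle\le\frac c2\big(r_k\|\Delta_k\|^2+r_{k-1}\|\Delta_{k-1}\|^2\big).$$

Put $e_k=\Delta_k+sd_k$. Since $cs<1$,

$$\langle d_k,\Delta_k\rangle+c\|\Delta_k\|^2=\frac{\langle e_k,\Delta_k\rangle-(1-cs)\|\Delta_k\|^2}{s}\le\frac{\|e_k\|^2}{4s(1-cs)}.$$

Set $\mathcal E_k=\frac1{2\gamma}\|z_k-\bar x\|^2+\frac c2r_{k-1}\|\Delta_{k-1}\|^2$. Combining these estimates with (8) and $r_k\le\rho$, we obtain

$$\mathcal E_k-\mathcal E_{k+1}\ge\lambda_k\langle \mathcal Py_k,y_k-\bar x\rangle+Q_k-\frac{\rho\|e_k\|^2}{4s(1-cs)}.\tag{11}$$

Let $q$, with $|q|=1$, represent the unit delay. The linear filters that send $(d_{k+1})$ to $(u_k)$ and to $(e_k)$ have symbols

$$\frac q{1-\theta q}\qquad\text{and}\qquad \mathsf e(q)=1+(s-\hat\delta)q-\frac{\kappa q(1-q)}{1-\theta q}.$$

The first traces the circle with diameter $[-\frac1{1+\theta},\frac1{1-\theta}]$, so its real part is at most $\frac1{1-\theta}$.

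We claim that $|\mathsf e(q)|\le\gamma+s$. The real polynomial $(1-\theta q)\mathsf e(q)$ has degree at most two and constant term $1$. Its coefficient of $q^2$ is $\kappa-\theta(s-\hat\delta)\ge0$. Therefore $|1-\theta q|^2\big(|\mathsf e(q)|^2-(\gamma+s)^2\big)$ is a convex function of $\operatorname{Re}q$, and it suffices to check $q=\pm1$. There,
$$\mathsf e(1)=\gamma+s,\qquad \mathsf e(-1)=1+\hat\delta-s+\frac{2\kappa}{1+\theta}\in[-s,\gamma+s],$$
by the definition of $s$.

Fix $n$. Let $\tilde d_1=u_1$, let $\tilde d_k=d_k$ for $2\le k\le n+1$, and let $\tilde d_k=0$ otherwise. This input reproduces $Q_k$ and $e_k$ for $2\le k\le n$. Parseval's identity gives

$$\sum_{k=2}^nQ_k\ge\alpha\sum_k\|\tilde d_k\|^2-\Big(1-\frac\gamma2\Big)\|u_1\|^2-Q_1,\qquad\sum_{k=2}^n\|e_k\|^2\le(\gamma+s)^2\sum_k\|\tilde d_k\|^2 .$$

Summing (11) and using (10) proves that both series in the statement converge.

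By (6) and (7), $(u_k)$, $(\Delta_k)$ and $(e_k)$ are square summable. So (11) shows that $\mathcal E_k$ converges. Since $z_k-y_k\to0$ and $z_k-x_k\to0$, the assertions about limits follow.

Finally, let $L>0$ be a Lipschitz constant of $\mathcal P$ on $\{y_k\}$. For $k\geq3$, (9) gives $\lambda_k\ge\min\{\lambda_{k-1},c^2/(L^2\bar\lambda)\}$. Hence $\inf\lambda_k>0$. □

**Theorem 3.4.** *Suppose that (10) holds.*

1. *Under Assumption 3.1, $\{x_k\}$ and $\{y_k\}$ converge weakly to a point of $S_D$.*
2. *If $S\ne\emptyset$, Assumption 3.1(b) holds and $\mathcal P$ is strongly pseudo-monotone on $C$, they converge strongly to the solution.*

*Proof.* For part 1 we use the argument of Liu and Yang [10]. Let $y_{k_j}\rightharpoonup v$ and $y\in C$. From
$$\lambda_k\langle \mathcal Py_k,y-y_{k+1}\rangle\ge\langle d_{k+1},y-y_{k+1}\rangle$$
and Lemma 3.3, we get $\liminf\langle \mathcal Py_k,y-y_k\rangle\ge0$. Also $\liminf\|\mathcal Py_{k_j}\|\ge\|\mathcal Pv\|>0$.

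We can therefore choose $\varepsilon_j\to0$ such that $y^j=y+\varepsilon_j\mathcal Py_{k_j}$ satisfies $\langle \mathcal Py_{k_j},y^j-y_{k_j}\rangle>0$ for large $j$. Quasi-monotonicity gives $\langle \mathcal Py^j,y^j-y_{k_j}\rangle\ge0$. As $y^j\to y$, we obtain $\langle \mathcal Py,y-v\rangle\ge0$. Thus $v\in S_D$, and Lemma 2.1 applies.

For part 2, a solution $\bar x$ belongs to $S_D$ and satisfies $\langle \mathcal Py_k,y_k-\bar x\rangle\ge\eta\|y_k-\bar x\|^2$. Lemma 3.3 then gives $\sum\|y_k-\bar x\|^2<\infty$. □

### 3.3. Divergence

We construct the orbit first and the operator afterwards, a strategy used for first-order methods in [12]. The orbit is built in $\mathbb R^4$ from short bursts of growing stepsizes, separated by long slow phases. It is then placed on a cone in a Hilbert space, where each period increases the distance to the apex.

Write $\Lambda_k=\max\{\lambda_k,\lambda_{k-1},\lambda_{k-2}\}$.

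**Lemma 3.5.** *Let $\rho>\overline\rho$ and $c>0$. There exist:*

- *an integer $N$ and points $\xi_k\in\mathbb R^4$, $k\in\mathbb Z$, with $\xi_{k+N}=\xi_k+T$ for a fixed $T$;*
- *$N$-periodic sequences $\lambda_k>0$ and $\nu_k\in\mathbb R^4$;*
- *a total order $\prec$ on $\mathbb Z$, invariant under translation by $N$, that agrees with $<$ on pairs at distance at least $N$.*

*With $G_k=(d^\xi_{k+1}-\nu_{k+1})/\lambda_k$, they satisfy, for all $k$ and $j$:*

- *(i) $\lambda_k\le\rho\lambda_{k-1}$ and $\Lambda_k|G_k-G_{k-1}|<c|\xi_k-\xi_{k-1}|$;*
- *(ii) $\langle\nu_k,\xi_j-\xi_k\rangle\le0$;*
- *(iii) $\langle G_k,T\rangle<0$, and $\langle G_k,\xi_j-\xi_k\rangle<0$ whenever $k\prec j$;*
- *(iv) $\Gamma:=\sum_{k=1}^N\big(\lambda_k\langle G_k,\Delta^\xi_k\rangle-Q^\xi_k\big)>0$.*

*Proof.* **Step 1: one burst.** Fix $t\in(1,\rho)$ with $R(t)<\rho$. For integers $m>M\ge2$, put $\lambda=\rho^{-m}$ and

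$$\lambda_{k-1}=\begin{cases}\rho^k,&-m\le k\le0,\\ \lambda,&\text{otherwise},\end{cases}\qquad\sigma_k=(t/\rho)^{\max\{k,-M\}}\quad(k\le0).$$

Let $(\hat v_k)_{k\le0}$ be the real sequence with defect $d_k=\lambda_{k-1}\sigma_k$ and $\hat v_0=0$. The $d_k$ are positive and nondecreasing, with $d_k=t^k$ for $k\ge-M$ and $d_k\le t^k$ for $k\ge-m$. The series for $u_k$ alternates, so $0\le u_k\le d_k$. By (7),

$$0<(1-\delta)(1+\theta)d_k\le\Delta_k\le d_{k+1}\qquad(k\le-1).\tag{12}$$

Define $g:\mathbb R\to\mathbb R$ by $g(0)=0$ and the following derivative. Let $g'=1$ on $(-\infty,0]$ and $g'=\sigma_{-M}$ on $[\hat v_{-M},\infty)$. For $-M\le k\le-1$, let $g'$ rise linearly from $\sigma_{k+1}$ to $\sigma_k$ over the first fraction $1/M$ of $[\hat v_{k+1},\hat v_k]$, and stay constant on the rest.

Then $g$ is convex and $1\le g'\le\sigma_{-M}$. By (12), $g'$ has a Lipschitz constant independent of $m$. For $k\ge0$, continue the sequence by solving $\hat v_{k+1}+\lambda g'(\hat v_{k+1})=w_k$. Thus

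$$d_{k+1}=\lambda_kg'(\hat v_{k+1})\qquad(k\in\mathbb Z).\tag{13}$$

For $-m\le k\le-1$ we have $\lambda_k\sigma_k=\rho d_k$, and so

$$\pi_k:=\lambda_k\big(g(\hat v_k)-g(\hat v_{k+1})\big)-Q_k\ \ge\ (1-1/M)\rho\, d_k\Delta_k-Q_k .$$

The right side is $O(t^{2k})$ uniformly in $M$ and $m$. For fixed $k$, as $M\to\infty$, we have $u_k\to t^{k+1}/(t-\theta)$ uniformly in $m>M$. The right side then tends to $t^{2k}D(t)(\rho-R(t))>0$. We may therefore fix $M$ and $\Gamma_0>0$ such that

$$\sum_{k=-m}^{-1}\pi_k\ge\Gamma_0\qquad\text{for all }m>M.\tag{14}$$

**Step 2: repeating the burst.** We shall choose $\beta_0\in(0,1)$, then $K\geq1$, then $B\geq 1$, and finally a large $m$. Put $n=\lceil K/\lambda\rceil$ and $N=8n$. Asymptotic notation refers to $m\to\infty$. Note that $m=o(n)$ and $|\theta|^{n/4}=o(\lambda^2)$.

For $|k|\ge n/4$, (13) gives $d_k,u_k,\Delta_k=O(\lambda)$. Since $g'$ is Lipschitz, $d_{k+1}-d_k=O(\lambda^2)$ there. Hence, for $|k|\ge n/2$,

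$$u_k-u_{k-1}=O(\lambda^2),\qquad\Delta_k=\gamma d_{k+1}+O(\lambda^2).\tag{15}$$

Let $\hat x$ be the $x$-sequence of $\hat v$. It is $O(1)$ for $|k|\le N$. For $|k|\ge n/2$, its first and second differences are $O(\lambda)$ and $O(\lambda^2)$.

Take a smooth $\chi$ equal to $1$ on $(-\infty,3.5]$ and to $0$ on $[4.5,\infty)$. Define an $N$-periodic sequence by

$$x_k=\chi(k/n)\hat x_k+(1-\chi(k/n))\hat x_{k-N}\qquad(0\le k\le N).$$

Let $(v_k)$ be the periodic sequence obtained from it by solving (2) for $y_k$. Extend $\lambda_k$ periodically from $[-4n,4n)$, and put
$$\phi_k=d^v_{k+1}/\lambda_k-g'(v_{k+1}).$$

The values $v_k,d^v_k,u^v_k$ depend only on $x_k,x_{k-1},x_{k-2}$, so they agree with those of $\hat v$ for $|k|\le3n+1$. Thus $v_k$ and $\phi_k$ are $O(1)$, and

$$\phi_k=0\quad(|k|\le3n),\qquad v_k-v_{k-1},\ \phi_k-\phi_{k-1}=O(\lambda)\quad(n\le k\le7n).\tag{16}$$

None of these constants depends on $B$.

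**Step 3: a drift that orders the points.** Let $(\beta_k)$ be even and $N$-periodic, equal to $\beta_0$ on $[0,n]$, affine on $[n,2n]$, and equal to $B$ on $[2n,4n]$. Let $(p_k)$ be a real sequence with defect $d^p_{k+1}=\lambda_k\beta_k$. We take $m$ so large that $\lambda\max\{B,\sigma_{-M}\}\le\beta_0$.

Call the sets $\{k:|k-iN|<n\}$, $i\in\mathbb Z$, the *cores*. We claim that if $k<j$ do not lie in one core, then

$$p_k-p_j\ge\frac{\gamma\lambda}2\sum_{i=k}^{j-1}\beta_i .\tag{17}$$

If $[k,j-1]$ stays at distance at least $n/2$ from $N\mathbb Z$, sum (15), which holds for $p$ by the same argument. Otherwise $j-k\ge n/2$. All defects are at most $1$, so (6) gives $|p_i-z^p_i|\le c_0:=1+\kappa/(1+\theta)$. Moreover,

$$z^p_k-z^p_j\ge\gamma\lambda\sum_{i=k}^{j-1}\beta_i\ge\frac{\gamma\beta_0K}2 .$$

The choice $K=8c_0/(\gamma\beta_0)$ proves (17). The same reasoning for $\hat v$, with $g'\ge1$, shows that $v_j<v_k$ if in addition $-3n\le k<j\le3n$.

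Define

$$f(k,j)=\big[g(v_j)-g(v_k)+\phi_k(v_j-v_k)\big]+\beta_k(p_j-p_k).$$

There is $c_1$, independent of $B$ and $m$, that bounds the bracket for all $k,j$. By (16), we may assume that the bracket is also at most $c_1\lambda(j-k)$ for $2n\le k<j\le6n$.

Let $k<j$ not lie in one core. By periodicity, assume $-3n\le k<5n$. There are three cases.

- If $k\le2n$ and $j\le3n$, then $\phi_k=0$, $v_j<v_k$ and $p_j<p_k$. Hence $f(k,j)<0$.
- If $k>2n$ and $j\le6n$, then $f(k,j)\le(c_1-\gamma B^2/2)\lambda(j-k)$.
- Otherwise the sum in (17) contains at least $n$ terms equal to $B$. Hence $f(k,j)\le c_1-\gamma\beta_0KB/2$.

Fix $B$ so large that $f(k,j)<0$ in every case.

Within a core, $f(k,j)=\Psi_j-\Psi_k$, where $\Psi_k=g(v_k)+\beta_0p_k$. Order each core by decreasing $\Psi$, break ties by $<$, and use $<$ for all other pairs. This defines $\prec$, and

$$k\prec j\ \Longrightarrow\ f(k,j)\le0,\quad\text{with strict inequality if }j<k.\tag{18}$$

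Next consider
$$\Gamma'=\sum_{k=-4n}^{4n-1}\big(-\lambda_kf(k,k+1)-Q^v_k-Q^p_k\big).$$
For $-m\le k\le-1$ we have $d^p_{k+1}=\rho^{k+1}\beta_0$ and $|u^p_k|\le\beta_0/(1+\theta)$. By (14), these indices contribute at least $\Gamma_0-c_2\beta_0^2$, where $c_2$ depends only on $\delta,\theta,\rho$.

Every other term is at most $O(\lambda)(|d_{k+1}|+|d_k|+|u_k|)$ in absolute value, where $d$ and $u$ belong to the pair $(v,p)$. The sums of $|d_k|$ and $|u_k|$ over a period are $O(1)$, so these terms total $O(\lambda)$. Choosing $c_2\beta_0^2<\Gamma_0/2$ gives $\Gamma'>0$ for large $m$.

For $k$ outside the cores, $\Lambda_k=\lambda$. By (16) and (17), for large $m$,

$$\Lambda_k|(\phi_k,\beta_k)-(\phi_{k-1},\beta_{k-1})|=O(\lambda^2)<c|p_k-p_{k-1}|.\tag{19}$$

For $k$ in a core, the left side vanishes. We now fix $m$.

**Step 4: two more coordinates.** For $\eta,\omega>0$ put

$$\xi_k=\big(v_k,\ p_k,\ -\gamma\eta k,\ \omega g(v_k)\big),\qquad\nu_k=\lambda_{k-1}\big(g'(v_k),\ 0,\ 0,\ -1/\omega\big).$$

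Convexity of $g$ gives (ii). As $\omega\to0$, uniformly in $k$ and $j$,

$$G_k=\Big(\phi_k,\ \beta_k,\ \frac\eta{\lambda_k},\ \frac1\omega+O(\omega)\Big),$$

$$\langle G_k,\xi_j-\xi_k\rangle=f(k,j)-\frac{\gamma\eta^2(j-k)}{\lambda_k}+O(\omega^2).$$

Take $\eta$ small and then $\omega$ small. Modulo $N$, only finitely many pairs satisfy $k\prec j$ and $j<k$, so (18) gives the second part of (iii). The first part holds because $T=(0,p_N-p_0,-\gamma\eta N,0)$ and $p_N<p_0$. Property (iv) follows from $\Gamma'>0$.

It remains to check (i). The ratio bound holds by construction. Outside the cores, the strict inequality (19) persists. In a core,

$$|G_k-G_{k-1}|\le\eta|\lambda_k^{-1}-\lambda_{k-1}^{-1}|+O(\omega),\qquad|\xi_k-\xi_{k-1}|\ge\max\{\gamma\eta,|v_k-v_{k-1}|\}.$$

We have $\lambda_k\ne\lambda_{k-1}$ only for $-m\le k\le0$ modulo $N$, and there $v_k\ne v_{k-1}$ by (12). This proves (i). □

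The next lemma turns the surplus $\Gamma$ into geometric growth.

**Lemma 3.6.** *For the data of Lemma 3.5 there are a separable Hilbert space $H_0$, a closed convex cone $C_0\subset H_0$, points $Y_k\in C_0$, vectors $F_k\in H_0$, a linear isometry $U$ and a number $\varsigma>1$ such that:*

- *(i) $Y_{k+N}=\varsigma UY_k$ and $F_{k+N}=\varsigma UF_k$;*
- *(ii) $Y_{k+1}=P_{C_0}\big(\sum_ia_iY_{k-i}-\lambda_kF_k\big)$;*
- *(iii) $\Lambda_k\|F_k-F_{k-1}\|<c\|Y_k-Y_{k-1}\|$;*
- *(iv) $\langle F_k,Y_j\rangle<0<\langle F_k,Y_k\rangle$ whenever $k\prec j$.*

*Proof.* **Step 1: the radii.** The sequence $V_k=\frac12\sum_ia_i|\xi_{k-i}-\xi_{k+1}|^2$ is periodic. The defect of $\vartheta_k=\frac12|\xi_k|^2$ is
$$d^\vartheta_{k+1}=V_k+\langle d^\xi_{k+1},\xi_{k+1}\rangle.$$
So (6) and (8) give
$$\gamma(V_k-Q^\xi_k)=J_k-J_{k+1},\qquad J_k=z^\vartheta_k-\tfrac12|z^\xi_k|^2 .$$
The number $J_k$ is half the variance of $\xi_k,\xi_{k-1},\dots$ under fixed weights. It is unchanged by translation and hence periodic. Thus $V_k$ and $Q^\xi_k$ have the same sum over a period.

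By Lemma 3.5(iii), $\langle G_k,\xi_j-\xi_k\rangle\to-\infty$ as $j\to\infty$. We can therefore choose $\mu\in(0,\Gamma/N)$ with

$$\lambda_k\langle G_k,\xi_j-\xi_k\rangle+\mu<0\qquad\text{for all }k\prec j.\tag{20}$$

Let $(\zeta_k)$ be a real sequence with the periodic defect
$$d^\zeta_{k+1}=V_k-\lambda_k\langle G_k,\Delta^\xi_k\rangle+\mu.$$
Then $\zeta_{k+N}-\zeta_k=\gamma(\Gamma-N\mu)>0$.

**Step 2: the embedding.** We use a classical kernel embedding [14]. Put $\Omega(a)=\sqrt{1+|a|^2}$ for $a\in\mathbb R^4$. The identity
$$e^{-\sqrt r}=\int_0^\infty e^{-r\tau}\,\frac{e^{-1/(4\tau)}}{2\sqrt\pi\,\tau^{3/2}}\,d\tau$$
shows that $e^{1-\Omega}$ is a mixture of Gaussians. It is therefore the characteristic function of a probability measure, which has finite second moments because $e^{1-\Omega}$ is smooth.

Let $H_0$ be the complex $L^2$ space of that measure, regarded as a real Hilbert space, and let $\Phi(a)=e^{\mathrm i\langle a,\cdot\rangle}$. Then $\Phi$ is $C^1$, $\Phi'(0)$ is an isometry, and

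$$\langle\Phi(a),\Phi(b)\rangle=e^{1-\Omega(b-a)},\qquad\langle\Phi'(a)\nu,\Phi(b)\rangle=e^{1-\Omega(b-a)}\frac{\langle\nu,b-a\rangle}{\Omega(b-a)}.\tag{21}$$

For $\varepsilon>0$ define

$$Y_k=e^{\varepsilon^2\zeta_k}\Phi(\varepsilon\xi_k),\qquad W_k=\varepsilon e^{\varepsilon^2\zeta_k}\Phi'(\varepsilon\xi_k)\nu_k,\qquad F_k=\frac{d^Y_{k+1}-W_{k+1}}{\lambda_k},$$

and let $C_0=\{y:\langle W_k,y\rangle\le0\ \ \forall k\}$.

By (21) and Lemma 3.5(ii), every $Y_j$ lies in $C_0$, and $\langle W_k,Y_k\rangle=0$. So $W_k$ is normal to $C_0$ at $Y_k$, which proves (ii). Property (i) holds with $U$ the multiplication by $\Phi(\varepsilon T)$ and $\varsigma=e^{\varepsilon^2\gamma(\Gamma-N\mu)}$.

By (i), it suffices to prove (iii) and (iv) for $k$ in one period. As $\varepsilon\to0$, dominated convergence gives
$$F_k/\varepsilon\to\Phi'(0)G_k,\qquad (Y_k-Y_{k-1})/\varepsilon\to\Phi'(0)(\xi_k-\xi_{k-1}).$$
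Hence (iii) holds for small $\varepsilon$.

**Step 3: the signs.** Write $h=\xi_j-\xi_{k+1}$ and $b_i=\xi_{k-i}-\xi_{k+1}$, and put
$$X_i=\varepsilon^2(\zeta_{k-i}-\zeta_{k+1})+\Omega(\varepsilon h)-\Omega(\varepsilon h-\varepsilon b_i).$$
By (21),

$$\psi_{kj}:=\frac{\lambda_k\langle F_k,Y_j\rangle}{\varepsilon^2\langle Y_{k+1},Y_j\rangle}=\frac1{\varepsilon^2}\sum_ia_i\big(e^{X_i}-1\big)-\frac{\langle\nu_{k+1},h\rangle}{\Omega(\varepsilon h)},$$

and $\psi_{kj}$ has the sign of $\langle F_k,Y_j\rangle$.

The gradient and Hessian of $\Omega$ are bounded. So, uniformly in $j$,
$$X_i=O(\varepsilon(1+i)),\qquad X_i=\frac{\varepsilon^2\langle h,b_i\rangle}{\Omega(\varepsilon h)}+O\big(\varepsilon^2(1+i)^2\big).$$
The $a_i$ decay exponentially and $\sum_ia_ib_i=d^\xi_{k+1}$. Hence

$$\psi_{kj}=\frac{\lambda_k\langle G_k,h\rangle}{\Omega(\varepsilon h)}+O(1)\tag{22}$$

uniformly in $j$ and in small $\varepsilon$.

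For large $j-k$ we have $\lambda_k\langle G_k,h\rangle\le-c_3(j-k)$ and $|h|\le c_4(j-k)$, with $c_3,c_4>0$. The first term of (22) is then at most $-c_3/\big((j-k)^{-1}+c_4\varepsilon\big)$. So there is $j_0$ such that $\psi_{kj}<0$ whenever $j-k\ge j_0$ and $\varepsilon$ is small.

Finitely many pairs remain. For each of them, as $\varepsilon\to0$,

$$\psi_{kj}\to\lambda_k\langle G_k,h\rangle+d^\zeta_{k+1}-V_k=\lambda_k\langle G_k,\xi_j-\xi_k\rangle+\mu .$$

This limit equals $\mu>0$ for $j=k$, and it is negative for $k\prec j$ by (20). Thus (iv) holds for small $\varepsilon$. □

We now interpolate the data. Building level sets from ordered supporting hyperplanes is an idea of Afriat [13]. The version below gives the regularity that Assumption 3.1 requires.

**Lemma 3.7.** *Let $Z_i,A_i$ $(i\ge1)$ belong to a Hilbert space $H_1$. Suppose that*

$$\langle A_i,Z_j\rangle\le0\quad(i<j),\qquad m_i:=\langle A_i,Z_i\rangle>0,\qquad \frac{m_i}{1+\|A_i\|}\to\infty .$$

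*Then there is a pseudo-monotone operator $\mathcal P$ on $H_1\times\mathbb R$ with $\mathcal P(Z_i,0)=(A_i,1)$, $\mathcal P(0,0)=(0,1)$ and $\|\mathcal P\|\ge1$ everywhere. It is Lipschitz on bounded sets and sequentially weakly-strongly continuous.*

*Proof.* After dilating the argument, we may assume that all $m_i\ge3$. Put $A_0=0$, $\ell_i=-1/i$ and

$$f_0(x,\ell)=\ell-1,\qquad f_i(x,\ell)=\langle A_i,x\rangle-m_i+\ell-\ell_i-K_i(\ell_i-\ell)_+ .$$

Choose $K_i\ge0$ so large that $f_i(Z_j,\ell_j)\le-1$ for the finitely many $j<i$. Then

$$f_j(Z_j,\ell_j)=0,\quad f_i(Z_j,\ell_j)\le-1\ \ (i\ne j),\qquad f_0(0,1)=0,\quad f_i(0,1)\le-1\ \ (i\ge1).\tag{23}$$

Define

$$h(x,\ell)=\max_\pi\Big\{\sum_i\pi_if_i(x,\ell)+\frac12\Big(1-\sum_i\pi_i^2\Big)\Big\},$$

where $\pi$ ranges over the finitely supported probability vectors. On a finite index set, the maximizer is the projection of $(f_i)$ onto the simplex. It vanishes wherever $f_i\le\max_jf_j-1$.

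We have $f_i-f_0\le\|A_i\|\|x\|+2-m_i$. So for $x$ in a bounded set, and for all $\ell$, only a fixed finite set of indices is active. There, $h$ and the maximizer $\pi(x,\ell)$ are Lipschitz functions of $\ell$ and of finitely many numbers $\langle A_i,x\rangle$.

For $\ell'>\ell$ we have $h(x,\ell')-h(x,\ell)\ge\ell'-\ell$. So the equation $\tau+h(x,\ell)=0$ has a unique solution $\ell(x,\tau)$, which is Lipschitz in $\tau$ and the same finitely many numbers. Put

$$\mathcal P(x,\tau)=\Big(\sum_i\pi_i\big(x,\ell(x,\tau)\big)A_i,\ 1\Big).$$

The regularity assertions follow, and (23) gives the prescribed values.

Let $y=(x,\tau)$ and $y'=(x',\tau')$ have levels $\ell$ and $\ell'$. The vector $\mathcal Py$ is a subgradient at $y$ of the convex function $(x,\tau)\mapsto\tau+h(x,\ell)$. Therefore

$$\langle \mathcal Py,y'-y\rangle\le h(x',\ell)-h(x',\ell').$$

If the left side is nonnegative, then $\ell'\le\ell$. Exchanging $y$ and $y'$ gives $\langle \mathcal Py',y-y'\rangle\le0$. Thus $\mathcal P$ is pseudo-monotone. □

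**Theorem 3.8.** *Let $\delta\in(0,1)$, $\theta\in(-1,0]$, $\rho>\overline\rho$, $c>0$ and $0<\lambda_0\le\bar\lambda$. There are a separable Hilbert space $H$, a closed convex cone $C$, an operator $\mathcal P$ and points $y_0,y_1,x_0,w_0\in C$ such that:*

1. *$\mathcal P$ is pseudo-monotone on $H$, Lipschitz on bounded sets, sequentially weakly-strongly continuous and nowhere zero, and $0\in S_D$. In particular, Assumption 3.1 holds.*
2. *Algorithm 1 generates periodic stepsizes, and $\|y_k\|\to\infty$ geometrically.*

*The same statement holds with rule (4) in place of (9).*

*Proof.* Apply Lemmas 3.5 and 3.6 with $c\sqrt\delta$ in place of $c$. Shift the indices so that the largest stepsize has index $0$. Multiply all $\lambda_k$, and divide all $F_k$, by the constant that gives $\lambda_0$ its prescribed value. Lemma 3.6 remains valid, and $\lambda_k\le\bar\lambda$.

Put $r_0=\delta$. For $k\ge1$ put $r_k=\lambda_k/\lambda_{k-1}$ and

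$$L_k=c\sqrt{\frac{r_{k-1}}{\lambda_k\lambda_{k-1}}}\ \|Y_k-Y_{k-1}\|.$$

Lemma 3.6(iii) gives $L_k>\|F_k-F_{k-1}\|$. Define $b_0=0$ and

$$b_k=b_{k-1}+\sqrt{L_k^2-\|F_k-F_{k-1}\|^2}.$$

By Lemma 3.6(i) and (iv), $\|Y_k\|$ grows geometrically, $\|(F_k,b_k)\|=O(\|Y_k\|)$, and $\langle F_k,Y_k\rangle$ is at least a positive multiple of $\|Y_k\|^2$.

List the indices $k\ge0$ in the order $\prec$. Lemma 3.7 applies in $H_1=H_0\times\mathbb R$ to the points $(Y_k,0)$ and the vectors $(F_k,b_k)$. It gives an operator $\mathcal P$ on $H=H_0\times\mathbb R^2$.

Let $C=C_0\times\{(0,0)\}$ and $y_k=(Y_k,0,0)$, so that $\mathcal Py_k=(F_k,b_k,1)$. Since $\mathcal P0$ is orthogonal to $C$, we have $0\in S=S_D$.

Take $x_0$ and $w_0$ from the two-sided sequence $(y_k)$. They are convex averages of its terms, so they lie in $C$. Since $\|\mathcal Py_k-\mathcal Py_{k-1}\|=L_k$, the middle term of (9) equals $\lambda_k$. The other two terms are at least $\lambda_k$. By Lemma 3.6(ii) and induction, Algorithm 1 generates exactly $(\lambda_k,y_k)$.

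For rule (4), use $L_k=c\|Y_k-Y_{k-1}\|/\lambda_k$ instead. □

### 3.4. The growth threshold

**Theorem 3.9.** *Let $\delta\in(0,1)$ and $\theta\in(-1,0]$. Every $\rho\in[1,\underline\rho)$ is admissible, and no $\rho>\overline\rho$ is. In particular:*

1. *For $\delta>\frac13$, $\rho^*(\delta,0)=\varrho(\delta)$, as given in (5).*
2. *If $\hat\delta+\frac\kappa{1+\theta}\le\gamma<\alpha$, then $\rho^*(\delta,\theta)=\alpha/\gamma$.*
3. *If $\delta\ge\frac12$ and $-\frac12\le\theta<0$, then $2\delta(1+\delta)<\rho^*(\delta,\theta)<2\hat\delta(1+\hat\delta)$.*
4. *No $\rho\ge4$ is admissible. For each fixed $\theta$, $\rho^*(\delta,\theta)\to4$ as $\delta\to1$.*

*Proof.* The first sentence follows from Theorem 3.4, with $c$ small, and Theorem 3.8.

If $s=\gamma$, then $\underline\rho=\alpha/\gamma=R(1)$. This proves part 2, and part 1 for $\delta\le\frac12$. If $\theta=0$ and $\delta\ge\frac12$, then $s=\delta$ and
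$$\underline\rho=2\delta(1+\delta)=R(2\delta)\ge2\delta,$$
which completes part 1.

For $t\geq1$, the fraction $\big(\frac{1+\hat\delta}2-\omega\big)\big/\big(t-\hat\delta-(t-1)\omega\big)$ decreases strictly in $\omega$ while its denominator is positive, because $(t-1)\frac{1+\hat\delta}2<t-\hat\delta$. Hence

$$R(t)\le\frac{(1+\hat\delta)t^2}{2(t-\hat\delta)},\qquad\text{strictly if }\theta<0.$$

Taking $t=2$ gives $\overline\rho<4$. Since $\underline\rho\to4$ as $\delta\to1$, part 4 follows. Taking $t=2\hat\delta$ gives the upper bound in part 3.

For the lower bound in part 3, put $X=(1-\delta)|\theta|/(1-\theta^2)\le1-\delta$. Direct computation gives

$$s=\delta+X,\qquad\gamma+s=1+|\theta|X,\qquad2\alpha=1+\delta+\gamma|\theta|\frac{1-|\theta|}{1+|\theta|}>1+\delta.\tag{24}$$

Now $(1+|\theta|X)^2\le1+X(1+X/4)\le1+X/\delta$. Therefore $\underline\rho>2\delta(1+\delta)$. □

**Remark 3.10.** Theorem 3.4 also improves [5] without changing its constant $c=\frac1{2\delta}$. Let $\delta\ge\frac{\sqrt5-1}2$ and $-\frac12<\theta<0$. Then $X\le\delta|\theta|$ and $(1+|\theta|X)^2\le1+|\theta|$. By (24),

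$$(1-cs)\underline\rho>\delta(1+\delta)\frac{1-X^2/\delta^2}{(1+|\theta|X)^2}\ge\delta(1+\delta)(1+\theta).$$

## 4. Numerical illustration

Table 1 evaluates the formulas above. It does not report runs of the algorithm. Lower bounds are rounded down and upper bounds are rounded up. The third row contains the parameters used in the experiments of [5].

**Table 1.** Growth factors.

| $(\delta,\theta)$ | Factor in [5] | Bound (10) with $c=\frac1{2\delta}$ | Lower bound $\underline\rho$ on $\rho^*$ | Upper bound $R(2\hat\delta)$ on $\rho^*$ |
|---|---|---|---|---|
| $(\frac{\sqrt5-1}2,0)$ | 1 | 1 | 2 | 2 |
| $(0.9,0)$ | 1.71 | 1.71 | 3.42 | 3.42 |
| $(0.9,-0.1)$ | 1.539 | 1.713 | 3.464 | 3.471 |
| $(0.9,-0.4)$ | 1.026 | 1.652 | 3.489 | 3.580 |

## 5. Conclusion

On quasi-monotone, locally Lipschitz problems in Hilbert spaces, the adaptive Golden Ratio Algorithm needs a growth restriction, and no choice of the constant in the Lipschitz test can replace it. Without inertia, and with that constant free, the threshold is $\varrho(\delta)$. In the parameter range of [5], backward inertia strictly raises the threshold, although the factor $1+\theta$ suggests the opposite. The threshold always stays below $4$.

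Several questions remain open. For $\theta<0$ outside part 2 of Theorem 3.9, which includes the range of [5], we have only bracketed $\rho^*$. We have not decided whether $\rho^*$ itself is admissible, nor found the threshold for a prescribed $c$. We also do not know whether monotone operators, or finite-dimensional problems, allow faster growth.
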